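# The First Contribution Ratio of High-Dimension, Low-Sample-Size Gaussian Data under Unknown Dependence between Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** In high-dimension, low-sample-size (HDLSS) data, dependence between observations and a spiked eigenvalue can produce the same dual sample covariance matrix. We determine when they can be separated. The data are Gaussian with a Kronecker product covariance, the sample size $n\ge4$ is fixed, and the dimension $p$ grows. The $n\times n$ covariance between observations is arbitrary and unknown, and the variances of the variables are bounded relative to the median eigenvalue. We show that the shape of this covariance on contrasts can be estimated from the single data matrix, however strongly the variables are correlated. The minimax rate is $\min\{(\log p)^{-1/2},\log\log K/\log K\}$, where $K$ is an effective number of noise variables. The same quantity is the threshold for inference on the first contribution ratio. Well above it, a whitened noise-reduction statistic has the usual $\chi^2_{n-1}$ limit under the usual spike condition. Below a small multiple of it, no method can reliably tell a spike from dependence.

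## 1 Introduction

Hall et al. (2005) showed that HDLSS data have a rigid geometry when $p\to\infty$ with $n$ fixed. Yata and Aoshima (2010, 2012) introduced the cross-data-matrix (CDM) and noise-reduction (NR) estimators of eigenvalues. For fixed $n$, Ishii et al. (2014) obtained a $\chi^2_{n-1}$ limit for the NR estimator of the largest eigenvalue. The note [S], which is our starting point, and Ishii et al. (2016) turned this limit into a confidence interval for the first contribution ratio and applied it to microarrays.

These results assume independent observations. Efron (2009) questioned that assumption for microarrays, and showed that correlation between genes makes correlation between arrays hard to assess. Hoff (2016) proved an impossibility result for invariant tests when both covariances are unrestricted. The positive results we know of restrict at least one of the two. They use sparsity or weak correlation (Allen and Tibshirani, 2012; Zhou, 2014; Chen and Liu, 2018), or a known linear model for the covariance between observations (McKennan and Nicolae, 2022). Here that covariance is unrestricted, and the variables may have any number of strong factors.

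Let the $p\times n$ data matrix be
$$X=[x_1,\dots,x_n]=\mu1_n^T+\Sigma^{1/2}Z\,\Omega^{1/2},\tag{1.1}$$
where $Z$ has independent $N(0,1)$ entries and $\mu$, $\Sigma\ge O$ and $\Omega>O$ are unknown. Then $\mathrm{Cov}(x_i,x_j)=\omega_{ij}\Sigma$, and $\Omega=I_n$ gives an i.i.d. sample. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma=(\sigma_{st})$, and put
$$\rho=\lambda_1/\mathrm{tr}(\Sigma),\qquad\kappa=\mathrm{tr}(\Sigma)-\lambda_1.$$
Every observation has first contribution ratio $\rho$. All parameters may depend on $p$. Unless stated otherwise, $n\ge4$ is fixed.

Put $N=n-1$, and let $L$ be an $n\times N$ matrix with orthonormal columns orthogonal to $1_n$. We remove the mean by setting
$$Y=XL=[y_1,\dots,y_p]^T,\qquad\Psi=L^T\Omega L.$$
The matrix $Y^TY/N$ has the same non-zero eigenvalues as the dual sample covariance matrix. The columns of $Y\Psi^{-1/2}$ are i.i.d. $N_p(0,\Sigma)$, so the theory for independent observations would apply if $\Psi$ were known up to scale. We measure errors by
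$$d(\Phi,\Psi)=\log\frac{\lambda_{\max}(\Psi^{-1}\Phi)}{\lambda_{\min}(\Psi^{-1}\Phi)},$$
which is a metric on positive definite matrices modulo scale.

We fix $M\ge5$ and use the following conditions, where $1\le K\le p$:

**(A-i)** $\sum_{s\ge2}\lambda_s^2/\lambda_1^2\to0$ as $p\to\infty$;

**(B-i)** $\max_s\sigma_{ss}\le M$ and $\lambda_{\lceil p/2\rceil}\ge1$;

**(B-ii)** $\sum_{s\ge2}\lambda_s^2\le M^2p^2/K$.

Condition (A-i) is the spike condition of [S]. A scalar can be moved from $\Sigma$ to $\Omega$, so (B-i) only bounds the ratio of the largest variance to the median eigenvalue. Under (B-i), condition (B-ii) is automatic for $K=1$, and it holds with $K=p$ when $\lambda_2\le M$. Let $\mathcal F(K)$ be the set of $\Sigma$ satisfying (B-i) and (B-ii), and put
$$r(p,K)=\min\Big\{\frac1{\sqrt{\log p}},\ \frac{\log\log K_+}{\log K_+}\Big\},\qquad K_+=\max(K,16).$$

In Section 2, we give two estimators of $\Psi$ and prove that $r(p,K)$ is the minimax rate over $\mathcal F(K)$. In Section 3, we construct the confidence interval for $\rho$ and show that its range of validity is optimal in order. Section 4 states the limits of the results. The proofs are in the Appendix.

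## 2 Estimation of the Dependence between Observations

### 2.1 Confounding in the Dual Covariance Matrix

We first explain why existing estimators cannot be adjusted to do this.

**Proposition 2.1.** *Let $c>0$, $z\sim N_n(0,I_n)$ and $g\sim N_p(0,I_p)$. With $\mu=0$, the following two mixtures give the same law of $X$:*

*(a) $\Sigma=I_p$ and $\Omega=I_n+czz^T$;*

*(b) $\Sigma=I_p+cgg^T$ and $\Omega=I_n$.*

*The law of $X^TX$ is unchanged if $g$ in (b) is replaced by $p^{-1/2}\|g\|1_p$.*

For $c=1$, we have $\rho\to0$ in (a) and $\rho\to1/2$ in (b). After the replacement, (B-i) holds with probability tending to one. Hence no function of $X^TX$, including the NR and CDM estimators, can separate the two cases even under (B-i). Before the replacement, the largest variance in (b) is of order $\log p$. Thus some bound on the variances is necessary for any method.

### 2.2 Ellipsoid Estimator

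We regard the data as $p$ points $y_s$ in $\mathbb R^N$. Define $\hat\Psi$ so that $\{y:y^T\hat\Psi^{-1}y\le1\}$ is the centered ellipsoid of smallest volume containing these points. If they do not span $\mathbb R^N$, put $\hat\Psi=I_N$. This estimator is given by a convex program and has no tuning parameter.

Put $\sigma_*^2=\max_s\sigma_{ss}$ and $w(\Sigma)=E\max_s|g_s|$, where $g\sim N_p(0,\Sigma)$.

**Theorem 2.1.** *Assume (1.1) with $\Sigma\ne O$. Let $t>0$ satisfy $\epsilon:=\sigma_*(\sqrt N+t)/w(\Sigma)\le1/2$. Then*
$$P\{d(\hat\Psi,\Psi)\le5N\epsilon\}\ge1-2e^{-t^2/2}.$$
*Under (B-i), $d(\hat\Psi,\Psi)=O_P\{(\log p)^{-1/2}\}$ uniformly in $\mu$, $\Sigma$ and $\Omega$.*

**Remark 2.1.** The geometric fact behind Theorem 2.1 is classical. It is Dvoretzky's theorem in the Gaussian form of Milman (1971) and Gordon (1985). The convex hull of the points $\pm y_s$ is close to an ellipsoid of shape $\Psi$. Its radius is of order $\sqrt{\log p}$, while correlation between variables distorts it by only $O_P(1)$.

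**Remark 2.2.** Under (1.1) and (B-i), the test that rejects $\Omega\propto I_n$ when $d(\hat\Psi,I_N)>(\log p)^{-1/4}$ has size tending to zero. It is consistent whenever $d(\Psi,I_N)$ stays away from zero. In this model, strong correlation between genes therefore does not prevent a consistent answer to Efron's question.

### 2.3 Moment Estimator

A faster rate is possible when $K$ is large. Call $P$ a *one-factor law with noise matrix $\Phi>O$ and bound $B$* if it is the law of
$$b_Sv+\tau_S\xi\in\mathbb R^N,$$
where $S$ is uniform on $\{1,\dots,p\}$, $\xi\sim N_N(0,\Phi)$ is independent of $S$, and the constants satisfy
$$v^T\Phi^{-1}v=1,\qquad\max_s|b_s|\le B,\qquad E(\tau_S^2)=1.$$

Let $m$ be the largest even integer not exceeding $\log K/(8\log\log K)$, and put $\hat C=Y^TY/p$. Call a one-factor law *feasible* if $E_P(yy^T)=\hat C$ and
$$\Big|E_P(\zeta^Ty)^m-\frac1p\sum_{s=1}^p(\zeta^Ty_s)^m\Big|\le1\quad\text{for all }\zeta\in\mathbb C^N\text{ with }\zeta^*\hat C\zeta\le2.$$
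Choose a feasible law with the smallest possible positive integer bound $B$, and let $\check\Psi$ be its noise matrix. If no law is feasible, put $\check\Psi=I_N$. The constraints are semialgebraic, so the choice can be made measurably.

**Theorem 2.2.** *Assume (1.1), and let $K\to\infty$. Uniformly in $\mu$, $\Omega$ and $\Sigma\in\mathcal F(K)$,*
$$d(\check\Psi,\Psi)=O_P(\log\log K/\log K).$$

**Remark 2.3.** Identification through a non-normal latent variable goes back to Reiersøl (1950). For scalar i.i.d. mixtures with an unknown common noise variance, see Lindsay (1989), Matias (2002) and Wu and Yang (2020). Here the noise variables are correlated and have different unknown variances. Complex directions with $\zeta^T\Phi\zeta=0$ remove all these variances at once.

### 2.4 Optimality

One might expect that using all $p$ points would always improve on using their convex hull. The next theorem shows that it does not.

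**Theorem 2.3.** *For every $\varepsilon>0$ there is $c_0=c_0(n,\varepsilon)>0$ with the following property. Let $c=c_p$ satisfy $0<c\le c_0r(p,K)$ and $pc^2\to\infty$. For large $p$ there are priors $\Pi_0$ and $\Pi_1$ on $(\Sigma,\Omega)$, with $\mu=0$ and $\Sigma\in\mathcal F(K)$, such that:*

*(i) under $\Pi_0$, $\Omega=I_n+czz^T$ with $z\sim N_n(0,I_n)$, and $\rho/c\to0$;*

*(ii) under $\Pi_1$, $\Omega=I_n$, $\rho/c\to1$, and (A-i) holds;*

*(iii) the resulting laws of $X$ are at total variation distance at most $\varepsilon+o(1)$.*

*The limits in (i) and (ii) are uniform over the supports of the priors.*

The proof starts from Proposition 2.1 and replaces the Gaussian loadings by bounded ones with many matching moments. That step is a standard use of Gauss quadrature; see Wu and Yang (2020). By itself it gives only the rate $\log\log p/\log p$. To reach $r(p,K)$, we add a vanishing fraction of variables that are correlated in blocks of many sizes. They make the density of the points random in every region that $p$ points can explore, and this randomness hides the remaining discrepancy.

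**Corollary 2.1.** *Under (1.1), the minimax rate for $\Psi$ over $\mathcal F(K)$ is $r(p,K)$. More precisely, one of $\hat\Psi$ and $\check\Psi$, chosen according to $(p,K)$, has error $O_P\{r(p,K)\}$ uniformly, and there is $c_1>0$ such that*
$$\liminf_{p\to\infty}\ \inf_{\tilde\Psi}\ \sup_{\Sigma\in\mathcal F(K),\ \Omega}P\{d(\tilde\Psi,\Psi)>c_1r(p,K)\}\ge\frac13,$$
*where the infimum is over all estimators based on $X$.*

A low sample size is essential for this phenomenon.

**Corollary 2.2.** *Assume (1.1), and let $n\ge4$ depend on $p$. An estimator of $\Psi$ that is consistent in $d$, uniformly over all $\mu$, all $\Omega$ and all $\Sigma$ satisfying (B-i), exists if and only if $n=o(\log p)$.*

## 3 Application

For $\Phi>O$, let $\hat\lambda_1\ge\dots\ge\hat\lambda_N$ be the eigenvalues of $\Phi^{-1/2}Y^TY\Phi^{-1/2}/N$. The NR estimators computed from them are
$$\tilde\lambda_1=\hat\lambda_1-\bar\lambda,\qquad\hat\kappa=(n-1)\bar\lambda,\qquad\text{where }\bar\lambda=\frac1{n-2}\sum_{j=2}^N\hat\lambda_j.$$
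Put $T(\Phi)=(n-1)\tilde\lambda_1/\hat\kappa=\hat\lambda_1/\bar\lambda-1$. It does not depend on the scale of $\Phi$. Choose $0<a<b$ with $P(a\le\chi^2_{n-1}\le b)=1-\alpha$.

**Theorem 3.1.** *Assume (1.1), (A-i), (B-i) and one of the following:*

*(a) $T=T(\hat\Psi)$ and $\rho\sqrt{\log p}\to\infty$;*

*(b) $T=T(\check\Psi)$, (B-ii) holds with $K\to\infty$, and $\rho\log K/\log\log K\to\infty$.*

*Then, for every sequence of means $\mu$ and matrices $\Omega>O$, the statistic $\kappa T/\lambda_1$ converges in distribution to $\chi^2_{n-1}$, and*
$$P\Big(\rho\in\Big[\frac{T}{b+T},\ \frac{T}{a+T}\Big]\Big)\to1-\alpha.\tag{3.1}$$
*Moreover, $T/T(\Psi)\to1$ in probability.*

The interval of [S] is (3.1) with $T=T(I_N)$. By the last statement, our interval is asymptotically the one that would be used if the dependence were known. The required order of $\rho$ cannot be lowered.

**Corollary 3.1.** *Let $\underline\rho(X)$ satisfy $P(\underline\rho\le\rho)\ge1-\alpha-o(1)$ under (1.1), uniformly over $\Sigma\in\mathcal F(K)$ and all $\Omega$. Let $\varepsilon$ and $c$ be as in Theorem 2.3. Then there are $\delta_p\to0$ and a sequence of models with $\Omega=I_n$, $\Sigma\in\mathcal F(K)$, (A-i) and $\rho/c\to1$, for which*
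$$P(\underline\rho\le\delta_p\rho)\ge1-\alpha-\varepsilon-o(1).$$

**Remark 3.1.** Suppose that (B-i) holds and $\lambda_2\le M$. For independent observations, the $\chi^2$ interval needs only $\lambda_1\gg\sqrt p$. With unknown dependence, it holds for $\lambda_1\gg p\log\log p/\log p$, and this order is optimal over $\mathcal F(p)$. Over $\mathcal F(1)$, the threshold is $p/\sqrt{\log p}$.

**Remark 3.2.** The results are uniform in $\Omega$, so $\Omega$ may be random if it is independent of $Z$. A random diagonal $\Omega$ gives all scale mixtures of normal populations, including multivariate $t$ populations.

## 4 Concluding Remarks

The rates are logarithmic, so a very large $p$ may be needed before (3.1) is accurate. By Theorem 2.3, this slowness belongs to the problem. We have not carried out a numerical study. The estimator $\check\Psi$ requires $K$ and is given to establish the optimal rate; we do not claim an efficient algorithm for it. Our results use normality, conditionally on $\Omega$, and the product form of the covariance.

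## A Appendix

**Proof of Proposition 2.1.** Let $X=Z+\sqrt c\,gz^T$ with $Z$, $g$ and $z$ independent. Conditioning on $z$ gives (a), and conditioning on $g$ gives (b). By rotation invariance of $Z$, the conditional law of $X^TX$ depends on $g$ only through $\|g\|$. $\square$

**Proof of Theorem 2.1.** By linear equivariance, take $\Psi=I_N$. The support function of the convex hull of the points $\pm y_s$ is $R(u)=\max_s|u^Ty_s|$. Write $w=w(\Sigma)$. The Chevet–Gordon inequalities (Gordon, 1985) state that
$$w-\sigma_*\sqrt N\le E\min_{\|u\|=1}R(u)\le E\max_{\|u\|=1}R(u)\le w+\sigma_*\sqrt N.$$
The minimum and the maximum are $\sigma_*$-Lipschitz functions of a standard Gaussian matrix. By Gaussian concentration, with probability at least $1-2e^{-t^2/2}$,
$$(1-\epsilon)w\le R(u)\le(1+\epsilon)w\quad\text{for all unit }u.\tag{A.1}$$
On this event, every semi-axis of the smallest ellipsoid is at least $(1-\epsilon)w$, and their product is at most $\{(1+\epsilon)w\}^N$. Hence
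$$d(\hat\Psi,I_N)\le2N\log\frac{1+\epsilon}{1-\epsilon}\le5N\epsilon.$$

Under (B-i), $\Sigma\ge H$ for an orthogonal projection $H=(h_{st})$ of rank $\lceil p/2\rceil$. At least $p/3$ indices have $h_{ss}\ge1/4$. Since $\sum_th_{st}^2\le1$, each row has at most 64 entries that are at least $1/8$. A greedy selection gives at least $p/192$ indices such that, for distinct $s,t$ among them,
$$E(g_s-g_t)^2\ge h_{ss}+h_{tt}-2h_{st}\ge1/4.$$
Sudakov's minoration shows that $w$ is at least a constant multiple of $\sqrt{\log p}$. $\square$

**Lemma A.1.** *Let $N\ge3$ and let $m\ge2$ be even. Let $P$ and $P'$ be one-factor laws with noise matrices $\Phi$ and $\Phi'$, a common bound $B$, and the same second moment matrix $C$. If $|E_P(\zeta^Ty)^m-E_{P'}(\zeta^Ty)^m|\le2$ whenever $\zeta^*C\zeta\le2$, then*
$$d(\Phi,\Phi')\le6(B^2+2)^2/m.$$

*Proof.* After a linear transformation, $C=I_N$, so $\Phi=I_N-E(b_S^2)vv^T$. Since $vv^T\le\Phi$, we have $\|v\|\le1$ and $(1+B^2)^{-1}I_N\le\Phi\le I_N$. The same holds for $P'$.

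Choose a unit vector $u$ orthogonal to $v$ and $v'$. Then $\Phi u=\Phi'u=u$. Suppose that $\delta=\|\Phi-\Phi'\|>0$. After exchanging $P$ and $P'$ if necessary, there is a unit vector $e\perp u$ with $e^T(\Phi-\Phi')e=\delta$. Put
$$\zeta=e+i(e^T\Phi'e)^{1/2}u.$$
Then $\zeta^*\zeta\le2$, $\zeta^T\Phi'\zeta=0$ and $\zeta^T\Phi\zeta=\delta$. Also, $\zeta^Tv$ and $\zeta^Tv'$ are real.

Since $E\exp(t\zeta^T\xi)=\exp(t^2\zeta^T\Phi\zeta/2)$, the variable $\zeta^T\xi$ has the moments of $N(0,\delta)$. Under $P'$, the corresponding moments of positive order vanish. Therefore
$$E_{P'}(\zeta^Ty)^m\le B^m,\qquad E_P(\zeta^Ty)^m\ge\delta^{m/2}E(\tau_S^m)\,(m-1)!!\ge(\delta m/3)^{m/2}.$$
It follows that $\delta\le3(B^m+2)^{2/m}/m\le3(B^2+2)/m$. Finally, $d(\Phi,\Phi')\le2\log\{1+(1+B^2)\delta\}$. $\square$

**Proof of Theorem 2.2.** The feasible set is linearly equivariant, so take $\Psi=I_N$. Write $\Sigma=\beta\beta^T+\Sigma_0$, where $\beta\beta^T$ is the first term of the eigendecomposition. Then
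$$y_s=\beta_sz+e_s,\qquad\mathrm{Cov}(e_s,e_t)=(\Sigma_0)_{st}I_N,$$
where $z\sim N_N(0,I_N)$ is independent of the Gaussian vectors $e_s$. Fix $A\geq1$, and condition on $z$ with $0<\|z\|\le A$. Below, $C_A$ denotes constants depending only on $A$, $M$ and $n$.

Let $P_0$ be the average of the conditional laws of the $y_s$. For $p\ge4$, (B-i) gives $1/4\le\kappa/p\le M$ and $\beta_s^2\le M$. Hence $P_0$ is a one-factor law with noise matrix $(\kappa/p)I_N$ and bound $2\sqrt MA$. Its second moment matrix $C_0$ has eigenvalues in $[1/4,C_A]$.

For a monomial $f$ of degree $j$, Gaussian interpolation and the Cauchy–Schwarz inequality give
$$|\mathrm{Cov}\{f(y_s),f(y_t)\}|\le|(\Sigma_0)_{st}|\max_uE\|\nabla f(y_u)\|^2\le|(\Sigma_0)_{st}|(C_Aj)^j.$$
By (B-ii), $p^{-2}\sum_{s,t}|(\Sigma_0)_{st}|\le\|\Sigma_0\|_F/p\le MK^{-1/2}$. Summing over the $N^j$ entries of the moment tensor,
$$E\Big\|\frac1p\sum_sy_s^{\otimes j}-E_{P_0}y^{\otimes j}\Big\|_F^2\le(C_Aj)^jK^{-1/2}.$$
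For large $K$ we have $(C_Am)^m\le(\log K)^m\le K^{1/8}$. Thus, with probability tending to one, the norm inside the expectation is at most $K^{-1/5}$ for $j=2$ and at most $K^{-1/8}$ for $j=m$.

On this event put $G=\hat C^{1/2}C_0^{-1/2}$, so that $\|G-I_N\|\le C_AK^{-1/5}$. The image $P_1$ of $P_0$ under $G$ is a one-factor law with second moment matrix $\hat C$, noise matrix $(\kappa/p)GG^T$ and the same bound. If $\zeta^*\hat C\zeta\le2$, then $\|\zeta\|\le4$, and
$$\Big|E_{P_1}(\zeta^Ty)^m-\frac1p\sum_s(\zeta^Ty_s)^m\Big|\le(C_Am)^mK^{-1/5}+4^mK^{-1/8}\to0.$$
So $P_1$ is feasible, and the selected law has bound at most $\lceil2\sqrt MA\rceil$. Lemma A.1 gives
$$d(\check\Psi,I_N)\le C_A/m+C_AK^{-1/5}.$$
Since $P(\|z\|>A)$ is arbitrarily small for large $A$, the result follows. $\square$

For the lower bound, let $\eta$ have the $k$-point Gauss quadrature distribution of $\eta_0\sim N(0,1)$. We use the following classical facts (Szegő, 1975). The variable $\eta$ is symmetric and $|\eta|\le\sqrt{4k+2}$. It has the same moments as $\eta_0$ up to order $2k-1$. By the quadrature remainder formula, $E\eta^{2j}\le E\eta_0^{2j}$ for every $j$. Let $\phi$ be the density of $\xi\sim N_n(0,I_n)$.

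**Lemma A.2.** *Let $\varphi_0$ and $\varphi_1$ be the densities of $\xi+\eta_0v$ and $\xi+\eta v$, with independent summands. If $0<\|v\|^2\le\gamma\le1/2$, then*
$$|\varphi_0(x)-\varphi_1(x)|\le\sqrt2\,(\|v\|^2/\gamma)^ke^{\gamma\|x\|^2/2}\phi(x).$$

*Proof.* Put $u=v^Tx/\|v\|$, and expand $\varphi_0/\phi$ and $\varphi_1/\phi$ in the Hermite polynomials $H_j(u)=E(u+i\eta_0)^j$. The series converge absolutely because $\|v\|<1$. By the moment properties of $\eta$,
$$\frac{|\varphi_0-\varphi_1|}{\phi}\le\sum_{j\ge k}\frac{\|v\|^{2j}}{2^jj!}E(u^2+\eta_0^2)^j\le\Big(\frac{\|v\|^2}\gamma\Big)^kEe^{\gamma(u^2+\eta_0^2)/2}.\qquad\square$$

Let $\mathbb B$ be the unit ball of $\mathbb R^n$, and let $dt$ be the uniform probability measure on it.

**Lemma A.3.** *Let $D\ge1$ be an integer and $J=\binom{D+n}n$.*

*(i) There are functions $f_1,\dots,f_J$ on $\mathbb B$ with $|f_i|\le1$ and the following property. Every bounded $f$ has the same moments up to degree $D$ as a unique combination $\sum_ia_if_i$, and $|a_i|\le\|f\|_\infty$.*

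*(ii) Suppose that $|f|\le1$ and its moments up to degree $D$ vanish. Map $f(t)dt$ by $t\mapsto\theta+\Gamma t$ and convolve with $N_n(0,V)$. The resulting signed measure has total variation norm at most $\exp\{(3\|V^{-1/2}\Gamma\|^2-D)/2\}$.*

*Proof.* (i) The moment vectors of functions with $|f|\le1$ form a compact set that spans $\mathbb R^J$. Choose $J$ of them with the largest absolute determinant, and apply Cramer's rule.

(ii) After an affine change of variables, $\theta=0$ and $V=I_n$. Let $F$ be the density of the signed measure. By the Cauchy–Schwarz inequality,
$$\Big(\int|F|\Big)^2\le\int\frac{F^2}\phi=\iint e^{t^T\Gamma^T\Gamma t'}f(t)f(t')\,dt\,dt'\le\sum_{j>D}\frac{\|\Gamma\|^{2j}}{j!}\le e^{3\|\Gamma\|^2-D}.\qquad\square$$

**Proof of Theorem 2.3.** Put
$$\ell=\log p,\qquad k=\lfloor1/(20c)\rfloor,\qquad\pi_*=c^{k/2},\qquad D=\lceil\ell^2\rceil.$$
For large $p$, we have $\sqrt c\,|\eta|\le1/2$ and
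$$k\ge\frac1{21c}\ge\frac{\sqrt\ell}{21c_0},\qquad c\ell\le c_0\sqrt\ell.\tag{A.2}$$
Also, $c\le c_0\log\log K_+/\log K_+$ gives $\log(1/\pi_*)\ge(\log K_+)/(84c_0)$. For small $c_0$, we therefore have
$$\pi_*\le1/K,\qquad\pi_*=o(c^2).\tag{A.3}$$
Note that $J$ is bounded by a power of $\ell$.

*Step 1: the priors.* Put $l_0=\lceil12\ell\rceil$. For each level $l=0,\dots,l_0$, take $2^l$ blocks, each with weight $\pi_*2^{-l}/(l_0+1)$. Index all the blocks by $j$ and denote their weights by $\pi_j$. Then $\sum_j\pi_j=\pi_*$. Let the $U_{ji}$ be independent and uniform on $[-1,1]$, and put
$$h_j=1+\frac1{2J}\sum_{i=1}^JU_{ji}f_i\in[1/2,3/2].$$
Given $U$, assign i.i.d. types to the $p$ variables. The type is drawn from the normalization of the measure that gives mass 1 to type 0 and mass $\pi_jh_j(t)dt$ to type $(j,t)$, where $t\in\mathbb B$.

Using independent standard normal scalars $g_s,g'_j$ and an independent $g''\sim N_n(0,I_n)$, define a $p$-vector $q^0$ by
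$$q^0_s=\begin{cases}g_s&\text{for type }0,\\ \sqrt2\,g'_j+t^Tg''+\ell^{-1/2}g_s&\text{for type }(j,t).\end{cases}$$
Let $\Sigma_0$ be its covariance matrix given the types. Define $q^1$ in the same way, but replace all the $g'_j$, and the $g_s$ of type 0, by independent copies of $\eta$.

Given the types, let $W$ have $n$ independent $N_p(0,\Sigma_0)$ columns, independent of $q^0$ and $q^1$. With an independent $z\sim N_n(0,I_n)$, put
$$X^i=W+\sqrt c\,q^iz^T,\qquad i=0,1.$$
Given the types and $z$, the matrix $X^0$ follows (1.1) with $\Sigma=\Sigma_0$ and $\Omega=\Omega_z:=I_n+czz^T$. Given the types and $q^1$, the matrix $X^1$ follows (1.1) with $\Sigma=\Sigma_0+cq^1q^{1T}$ and $\Omega=I_n$. These descriptions define the priors.

With probability tending to one, the following three statements hold:

- At most $\sqrt{\pi_*}\,p$ variables have non-zero type, by Markov's inequality.
- We have $\max_sc(q^1_s)^2\le1$.
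- We have $\|q^1\|^2=\{1+o(1)\}p$, by $E\eta^2=1$, $E\eta^4=3$ and (A.3).

On this event all variances are at most 5, both covariance matrices have $\lambda_{\lceil p/2\rceil}\ge1$ and trace $\{1+o(1)\}p$, and
$$\|\Sigma_0\|_F^2\le p+16\pi_*p^2.$$
The right side is at most $17p^2/K$ and is $o(c^2p^2)$. By interlacing, $\sum_{s\ge2}\lambda_s^2\le\|\Sigma_0\|_F^2$ for both matrices. Thus both belong to $\mathcal F(K)$, and (i) and (ii) hold. Conditioning the priors on this event changes the laws of $X$ by $o(1)$. It remains to compare the unconditioned laws of $X^0$ and $X^1$.

*Step 2: the law of a row.* A row of $X^i$ of type $(j,t)$ has the form
$$\theta_j^i+\Gamma t+\text{an independent }N_n(0,\Omega_z/\ell)\text{ vector}.$$
Given $z$, the matrix $\Gamma$ has independent $N_n(0,\Omega_z)$ columns under both hypotheses. The centers $\theta_j^i$ are i.i.d. and independent of $\Gamma$. Their density $\chi_i$ is that of $\sqrt2(\xi+\sqrt c\,\eta_0z)$ for $i=0$, and that of $\sqrt2(\xi+\sqrt c\,\eta z)$ for $i=1$.

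A row of type 0 has law $\psi_i*N_n(0,\Omega_z/\ell)$. Here $\psi_0$ and $\psi_1$ are the densities of $\xi'+\sqrt c\,\eta_0z$ and $\xi'+\sqrt c\,\eta z$, with $\xi'\sim N_n(0,I_n-\Omega_z/\ell)$.

Write $[f]_\theta$ for the image of $f(t)dt$ under $t\mapsto\theta+\Gamma t$, and put
$$\nu_i(U)=\psi_i+\sum_j\pi_j[h_j]_{\theta_j^i}.$$
Given $z$, $\Gamma$, $U$ and the centers, the rows of $X^i$ are i.i.d. Their law is the normalization of $\nu_i(U)*N_n(0,\Omega_z/\ell)$, a measure of mass at least one.

Use the same $z$ and $\Gamma$ under both hypotheses. Choose $A=A(n,\varepsilon)\ge1$ so that, with probability at least $1-\varepsilon-o(1)$,
$$\|z\|\le A,\qquad\|\Gamma\|\le A,\qquad\|\Gamma^{-1}\|\le\ell/\sqrt n.\tag{A.4}$$
Fix such $z$ and $\Gamma$. From now on, $C$ denotes constants depending only on $n$ and $A$.

Apply Lemma A.2 with $\gamma=1/4$, after standardizing $\xi'$. This gives
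$$|\psi_0(x)-\psi_1(x)|\le C(8A^2c)^ke^{-\|x\|^2/4}.\tag{A.5}$$
Apply it again with $\gamma=3A^2c$. By (A.2), if $c_0$ is small in terms of $A$, then
$$|\chi_0(x)-\chi_1(x)|\le Ce^{-k/2}e^{-\|x\|^2/4}\quad\text{for }\|x\|\le7\sqrt\ell.\tag{A.6}$$
Since $I_n\le\Omega_z\le2I_n$, we also have $\chi_0(x)\ge C^{-1}e^{-\|x\|^2/4}$.

*Step 3: one block in every small cube.* Couple $\theta_j^0$ and $\theta_j^1$ maximally, independently over $j$. Call the block *matched* if they agree. Matched centers have subdensity $\min(\chi_0,\chi_1)$. The two subdensities of unmatched centers add up to $|\chi_0-\chi_1|$.

Let $\mathcal Q$ be the set of cubes, in a grid of side $1/\ell$, that meet the ball $\{\|x\|\le5\sqrt\ell\}$. There are at most $\ell^C$ of them. If $Q\in\mathcal Q$ has center $x_Q$, then (A.6) gives
$$p_Q:=\int_Q\min(\chi_0,\chi_1)\ge\ell^{-C}e^{-\|x_Q\|^2/4}\ge p^{-7}.$$
Hence some level $l\le l_0$ satisfies $\ell\le2^lp_Q<2\ell$. The probability that no matched block of this level has its center in $Q$ is at most $e^{-\ell}$. With probability tending to one, we can therefore select such a block $j(Q)$ for every $Q$, using only the centers. The selected blocks are distinct, and
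$$\pi_{j(Q)}\ge\pi_*\ell^{-C}e^{-\|x_Q\|^2/4}.\tag{A.7}$$
Write $\theta_Q$ for the center of $j(Q)$. By (A.4), $Q\subset\theta_Q+\Gamma\mathbb B$.

*Step 4: the discrepancy is small relative to the selected blocks.* The signed measure
$$\Delta=\nu_0(U)-\nu_1(U)=\psi_0-\psi_1+\sum_{j\text{ unmatched}}\pi_j\big([h_j]_{\theta_j^0}-[h_j]_{\theta_j^1}\big)$$
does not involve the $U_{ji}$ of the selected blocks. Its restriction to $Q$ equals $\pi_{j(Q)}[f_Q]_{\theta_Q}$ for a function $f_Q$ on $\mathbb B$ satisfying
$$\|f_Q\|_\infty\le\frac C{\pi_{j(Q)}}\Big(\sup_Q|\psi_0-\psi_1|+S_Q\Big),$$
where
$$S_Q=\sum_{i=0}^1\ \sum_{j\text{ unmatched}}\pi_j\,1\{\|\theta_j^i-x_Q\|\le A+1\}.$$
Since $\|x_Q\|\le6\sqrt\ell$, (A.6) gives
$$E(S_Q)\le C\pi_*\exp\{-k/2+3(A+1)\sqrt\ell-\|x_Q\|^2/4\}.$$
Combine this with (A.5) and (A.7). The sum $\sum_Q\|f_Q\|_\infty$ is bounded by a random variable whose mean is at most
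$$\ell^C\Big\{(8A^2\sqrt c)^k+e^{-k/2+3(A+1)\sqrt\ell}\Big\}\le e^{-2\sqrt\ell},$$
where the last inequality holds for small $c_0$ by (A.2).

The even moments of $\eta$ are bounded by the normal ones. A Gaussian tail bound therefore shows that the expected mass of $|\Delta|$ outside $\{\|x\|\le5\sqrt\ell\}$ is $O(p^{-3})$. By Markov's inequality, with probability tending to one,
$$\sum_Q\|f_Q\|_\infty\le e^{-\sqrt\ell},\qquad|\Delta|\Big(\mathbb R^n\setminus\bigcup_QQ\Big)\le p^{-2}.\tag{A.8}$$

*Step 5: absorbing the discrepancy.* Condition also on the centers and on the $U_{ji}$ of all unselected blocks, and assume (A.8). By Lemma A.3(i), $f_Q$ has the same moments up to degree $D$ as some $\tilde f_Q=\sum_ia_{Qi}f_i$ with $|a_{Qi}|\le\|f_Q\|_\infty$. Define $U'$ by
$$U'_{j(Q)i}=U_{j(Q)i}+2Ja_{Qi},$$
leaving the other coordinates unchanged. This adds $\tilde f_Q$ to $h_{j(Q)}$.

Under the present conditioning, $U\mapsto U'$ is a fixed translation of a uniform vector on a cube. The total variation distance between their laws equals the probability that $U'$ leaves the cube. It is at most $J^2e^{-\sqrt\ell}=o(1)$. When $U'$ stays in the cube,
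$$\nu_1(U')-\nu_0(U)=\sum_Q\pi_{j(Q)}[\tilde f_Q-f_Q]_{\theta_Q}-\Delta\big|_{\mathbb R^n\setminus\bigcup Q}.$$
Convolve this identity with $N_n(0,\Omega_z/\ell)$. Lemma A.3(ii) and (A.8) bound the total variation norm of the result by
$$\exp\{(3A^2\ell-\ell^2)/2\}+p^{-2}\le2p^{-2}.$$
The normalized row laws thus differ by $O(p^{-2})$, and their $p$-fold products differ by $O(p^{-1})$.

Integrate over the remaining coordinates of $U$, and then over all the conditioning variables. By convexity, the total variation distance between the laws of $X^0$ and $X^1$ is at most $\varepsilon+o(1)$. $\square$

**Proofs of Corollaries 2.1 and 2.2.** For the upper bound in Corollary 2.1, use $\check\Psi$ when the second term of $r(p,K)$ is the smaller one, and $\hat\Psi$ otherwise. In the former case $K\to\infty$, so Theorem 2.2 applies.

For the lower bound, take $\varepsilon=1/10$ and $c=c_0r(p,K)$ in Theorem 2.3. Under $\Pi_1$, $\Psi=I_N$. Under $\Pi_0$,
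$$d(\Psi,I_N)=\log(1+c\|L^Tz\|^2),$$
which exceeds $2c_1r(p,K)$ with probability at least $9/10$ if $c_1$ is small. Consider the test that chooses $\Pi_1$ when $d(\tilde\Psi,I_N)\le c_1r(p,K)$. Its two error probabilities sum to at least $9/10-o(1)$. By the triangle inequality, they sum to at most $1/10$ plus twice the supremum in the corollary. Hence that supremum is at least $2/5-o(1)$.

For Corollary 2.2, first let $n=o(\log p)$. Then (A.1) holds with probability tending to one for some $\epsilon\to0$. Choose $\Phi>O$ to minimize, within a factor $1+1/p$, the distortion
$$\Lambda(\Phi)=\sup_{u\ne0}\frac{R(u)}{\sqrt{u^T\Phi u}}\Big/\inf_{u\ne0}\frac{R(u)}{\sqrt{u^T\Phi u}}.$$
Since $\Lambda(\Psi)\to1$, we get $d(\Phi,\Psi)\le2\log\Lambda(\Phi)+2\log\Lambda(\Psi)\to0$ in probability, uniformly.

Now let $n\ge\delta\log p$ along a subsequence, with $\delta>0$. Use Proposition 2.1 with $c=1/\log p$. With probability tending to one, (B-i) holds in (b), while $d(\Psi,I_N)\ge\log(1+\delta/2)$ in (a). The two laws of $X$ are equal, so no estimator is uniformly consistent. $\square$

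**Proof of Theorem 3.1.** Put $W=Y\Psi^{-1/2}$. Then
$$W^TW=\lambda_1zz^T+\kappa I_N+F,\qquad z\sim N_N(0,I_N),\qquad E\|F\|_F^2=N(N+1)\sum_{s\ge2}\lambda_s^2.$$
By (A-i), $\|F\|=o_P(\lambda_1)$. By (B-i), $\lambda_1\le4M\kappa$. Weyl's inequality gives
$$\kappa T(\Psi)/\lambda_1=\|z\|^2+o_P(1),\qquad T(\Psi)=O_P(1),$$
as in Ishii et al. (2014). By the min–max theorem, for any $\Phi>O$,
$$\Big|\log\frac{1+T(\Phi)}{1+T(\Psi)}\Big|\le d(\Phi,\Psi).$$
Under (a) or (b), Theorems 2.1 and 2.2 make the right side $o_P(\rho)$. Hence $T-T(\Psi)=o_P(\rho)$. Since $\kappa/\lambda_1\le1/\rho$, we obtain $\kappa T/\lambda_1=\|z\|^2+o_P(1)$ and $T/T(\Psi)\to1$ in probability. The event in (3.1) is exactly $\{a\le\kappa T/\lambda_1\le b\}$. $\square$

**Proof of Corollary 3.1.** Choose $\delta_p\to0$ so that $\rho\le\delta_pc/2$ on the support of $\Pi_0$. The event $\{\underline\rho\le\delta_pc/2\}$ has probability at least $1-\alpha-o(1)$ under $\Pi_0$. By Theorem 2.3(iii), it has probability at least $1-\alpha-\varepsilon-o(1)$ under $\Pi_1$, and hence at some point of its support. At that point $\rho\ge c/2$ for large $p$. $\square$

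## References

[S] The source note on NR and bias-corrected CDM estimation of the largest eigenvalue with fixed sample size; in particular its Corollary 2.1 and Theorem 3.1.

Allen, G. I. and Tibshirani, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. *J. R. Stat. Soc. B* 74.

Chen, X. and Liu, W. (2018). Testing independence with high-dimensional correlated samples. *Ann. Statist.* 46.

Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Stat.* 3.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* 67.

Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. *J. Multivariate Anal.* 152.

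Ishii, A., Yata, K. and Aoshima, M. (2014). Asymptotic distribution of the largest eigenvalue via geometric representations of high-dimension, low-sample-size data. *Sri Lankan J. Appl. Statist.*

Ishii, A., Yata, K. and Aoshima, M. (2016). Asymptotic properties of the first principal component and equality tests of covariance matrices in high-dimension, low-sample-size context. *J. Statist. Plann. Inference* 170. arXiv:1503.07302.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* 6.

McKennan, C. and Nicolae, D. (2022). Estimating and accounting for unobserved covariates in high-dimensional correlated data. *J. Amer. Statist. Assoc.* 117.

Milman, V. D. (1971). A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.* 5.

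Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. *J. Multivariate Anal.* 101.

Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *J. Multivariate Anal.* 105.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* 42.
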